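# Exact limits on the loss of convexity in fixed-gain trajectory tracking for a class of underactuated mechanical systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Contraction-based tracking by energy shaping needs a desired energy that is convex wherever the reference goes. We determine how far this requirement can be relaxed for fixed-gain controllers, which are linear and time-invariant in the state and the potential force and use the reference only as a feedforward. The plants have two degrees of freedom, one actuator, constant inertia, and a potential that depends only on the unactuated coordinate. Tracking is local and exponential. Consider all speed-limited references that spend at most a long-run fraction $\tau$ of the time outside a prescribed region of convexity. One fixed-gain controller can track all of them if and only if $\tau<\sqrt{\chi}-\sqrt{\chi-1}$, where $\chi$ is a cross-ratio of curvatures of the potential. The bound holds for every controller order, even with velocity measurements. It is reached without them, with three controller states and rejection of constant matched disturbances. The customary simplification of the matching equation gives a strictly smaller threshold, which is also found exactly. For the ball-on-wheel system, fixed gains impose no limit on the amplitude of sinusoidal references in a compact band of positive frequencies. For a band that is unbounded above, the limit is the first zero of the Bessel function $J_0$.

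**Keywords:** Port-Hamiltonian systems, Trajectory tracking, Underactuated systems, Fundamental limitations, Gain margin, Disturbance rejection.

## 1. Introduction

Timed Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) assigns closed-loop dynamics $\dot\xi=F_d\nabla H_d(\xi,t)$ that are contractive and have the reference as a solution; see Yaghmaei and Yazdanpanah (2017). The original contraction test was improved by Barabanov et al. (2019). Shima and Bullo (2026) showed that the improved test is exact for constant metrics. All of these tests require $\nabla^2H_d$ to be uniformly positive definite.

Javanmardi et al. (2023) extend the method to underactuated mechanical systems without velocity measurements and with constant matched disturbances, under the same convexity requirement. In their simulation, a ball on a wheel follows the angle $2.5\sin 4t$. This reference crosses $\pm\pi/2$, where the matching equation makes $\nabla^2H_d$ singular for every choice of gains; see (6) below. The simulation therefore lies outside their theorems, and sharper tests of the same kind cannot cover it. This raises the question of how much loss of convexity such controllers can tolerate.

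Beyond the region of convexity, the linearized plant contains a double integrator whose gain has the wrong sign. Chaillet et al. (2008) stabilize a double integrator whose gain may vanish but does not change sign, and we use their idea of rescaling time. Solo (1994) and Zhai et al. (2001) give sufficient conditions for a given slowly varying or switched system to tolerate unstable phases. Our conformal mapping comes from the gain-margin theory of Tannenbaum (1980) and Khargonekar and Tannenbaum (1985), which Wu et al. (2024) apply to convergence rates. That theory concerns constant gains. In contrast with these works, we optimize over all fixed-gain controllers under a sign-changing gain. We construct references that defeat every controller at the threshold, and energy-shaping designs that succeed below it.

For the plants and controllers defined in Section 2, the contributions are the following.

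- We find the exact fraction of time for which convexity may be lost. Neither velocity measurements nor more than three controller states increase it.
- We find the exact, smaller fraction for designs whose matching equation reduces to the conventional one, as in Javanmardi et al. (2023, Section 3.1 and Remark 5). The additional terms of their general matching equation are therefore useful. This differs from regulation by standard IDA-PBC, for which dynamic extension is unnecessary (Astolfi and Ortega, 2009).
- We show that their two-state controller, with suitable gains, tracks all speed-limited references that return to the most concave point of the potential within a known time. This includes $2.5\sin4t$. However, every fixed-gain controller that exponentially stabilizes the ball at the top fails on $2.5\sin\omega t$ for large $\omega$.

Section 2 introduces the plants and controllers. Section 3 proves the two limits, and Section 4 shows that they are sharp. Section 5 treats references with a known return time. Section 6 applies the results to the ball-on-wheel system, and Section 7 concludes.

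**Notation:** $Q\succ0$ means that $Q$ is symmetric and positive definite. A polynomial is Hurwitz if its roots have negative real parts. We set $G=[0,1]^\top$ and $G^\perp=[1,0]$. The Lebesgue measure of a set $\mathcal E$ is $|\mathcal E|$.

## 2. Preliminaries

### 2.1 The class of mechanical systems

Consider

$$
\dot q=M^{-1}p,\qquad \dot p=-\nabla V+G(u+d),\qquad M=\begin{bmatrix}m_1&m_2\\ m_2&m_3\end{bmatrix}\succ0, \tag{1}
$$

where $q,p\in\mathbb R^2$ and $d$ is an unknown constant.

**Assumption 1.** $M$ is constant and $m_2\neq0$. The potential $V=V(q_1)$ is $C^3$, with $V''$ and $V'''$ bounded. On a closed interval $\Theta\subseteq\mathbb R$, the function $c\triangleq-V''$ has range $[-\delta,\beta]$, with $\delta,\beta>0$.

This assumption is in force throughout. It covers the ball-on-wheel system and the inertia wheel pendulum. With $\theta=q_1$, $y=m_1q_1+m_2q_2$ and $f=-V'$, system (1) becomes

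$$
\ddot y=f(\theta),\qquad \ddot\theta=v+\hat d, \tag{2}
$$

where $v=(m_3f-m_2u)/\det M$ and $\hat d=-m_2d/\det M$. A *reference* is a feasible trajectory, that is, a $C^2$ function $\theta^\star:[0,\infty)\to\Theta$ together with a solution of $\ddot y^\star=f(\theta^\star)$.

### 2.2 Timed IDA-PBC without velocity measurements

The velocity-free target systems of Javanmardi et al. (2023) have the form

$$
\begin{bmatrix}\dot q\\ \dot p\\ \dot z\end{bmatrix}
=\begin{bmatrix}0&J&0\\-J^\top&0&S_1\\S_2&0&F_e\end{bmatrix}\nabla H_d+\begin{bmatrix}0\\G\\0\end{bmatrix}d,
\qquad H_d=\tfrac12p^\top M_d^{-1}p+V_d(q,z,t), \tag{3}
$$

with constant matrices, $M_d\succ0$, $J=M^{-1}M_d$ and $z\in\mathbb R^k$. For one actuator, that paper takes $k=2$ and places further structure on $F_e$ and $V_d$. We impose those restrictions only from Section 5 on.

Write $\bar q=(\theta,y)=\mathcal Tq$. For $d=0$, the mechanical part of (3) is

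$$
\ddot{\bar q}=-N\nabla_{\bar q}V_d+\bar S\nabla_zV_d,\qquad N=\mathcal TM^{-1}M_dM^{-1}\mathcal T^\top,\quad \bar S=\mathcal TM^{-1}S_1. \tag{4}
$$

Every $N\succ0$ and every $\bar S$ can be obtained. The second row of $\bar S$ is $\sigma^\top\triangleq G^\perp S_1$. The first row of (4) defines $v$, and the second gives the matching equation

$$
-N_{12}\,\partial_\theta V_d-N_{22}\,\partial_yV_d+\sigma^\top\nabla_zV_d=f(\theta). \tag{5}
$$

Differentiating (5) along $\varsigma=(-N_{12},-N_{22},\sigma)\neq0$ yields

$$
\varsigma^\top\nabla^2V_d\,\varsigma=-N_{12}\,c(\theta). \tag{6}
$$

Hence, if $\nabla^2V_d\succ0$ at one point where $c>0$, then uniform convexity is possible only on regions of the form $c(\theta)\ge\alpha>0$.

### 2.3 Fixed-gain controllers

**Definition 1.** A *fixed-gain controller* has the form

$$
\operatorname{col}(u,\dot z)=\mathcal K\operatorname{col}\big(q,p,z,f(q_1)\big)+u_{\rm ff}(t), \tag{7}
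$$

where $z$ has any finite dimension, $\mathcal K$ is constant, and only $u_{\rm ff}$ depends on the reference.

A *design* is a system (3) that satisfies (5) with $V_d=\lambda V(q_1)+\Psi(q,z,t)$. Here $\lambda$ is constant, $\Psi$ is convex and quadratic in $(q,z)$ with constant Hessian, and the reference enters only the lower-order terms of $\Psi$. A design is *conventional* if $G^\perp S_1=0$.

Every design is a fixed-gain controller that does not use $p$. The ball-on-wheel controller of Javanmardi et al. (2023) is a conventional design.

**Definition 2.** A controller *tracks* a reference if, for $d=0$ and some feedforward, the reference extends to a closed-loop solution $(q^\star,p^\star,z^\star)$ that is locally exponentially stable, uniformly in the initial time. It tracks *robustly* if this holds for every constant $d$ with the same feedforward. The signal $z^\star$ may depend on $d$, and the stability constants may depend on the reference.

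The deviation $e$ from such a solution satisfies $\dot e=Ae-B\big(f(\theta^\star+Ce)-f(\theta^\star)\big)$, where $Ce=\theta-\theta^\star$. The matrices $A,B,C$ depend on neither the reference nor $d$. By Khalil (2002, Theorem 4.15), local exponential stability is equivalent to exponential stability of the linearization

$$
\dot e=A_{c(\theta^\star(t))}\,e,\qquad A_c\triangleq A-cBC. \tag{8}
$$

For $c=0$, the error in $y$ has zero second derivative. Thus $\det(sI-A)=s^2D(s)$ for a monic polynomial $D$, and

$$
L(s)\triangleq C(sI-A)^{-1}B=\frac{Z(s)}{s^2D(s)},\qquad \pi_c(s)\triangleq\det(sI-A_c)=s^2D(s)+cZ(s). \tag{9}
$$

We call $L$ the *loop function*. The transfer function from $f$ to $\theta$ is $-L$.

The uncontrollable or unobservable modes of $(A,B,C)$ are common roots of $s^2D$ and $Z$. The Kalman decomposition makes all the matrices $A_c$ block triangular at once. Hence, when these common roots are stable, exponential stability of (8) depends only on $L$ and the reference, and can be tested on a minimal realization.

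**Lemma 1.** Suppose that $A_{c_0}$ is Hurwitz for some $c_0>0$. Then:

1. $L$ has a pole of order at least two at $0$.
2. For each $c<0$, the function $1+cL$ has a positive real zero.
3. For a conventional design, $L(s)=b/s^2+O(1)$ as $s\to0$, with $b\neq0$.

*Proof.* Since $\pi_{c_0}$ is monic and Hurwitz, $Z(0)>0$. This proves the first claim. For $c<0$ we have $\pi_c(0)<0$, so $\pi_c$ has a positive root. This root is not a root of $s^2D$, since it would then also be a root of $Z$ and of $\pi_{c_0}$. This proves the second claim.

For the third, substitute $V_d=\lambda V+\Psi$ and $\sigma=0$ in (5). As $f$ is not affine, we get $\lambda N_{12}=1$ and $N_{12}\partial_\theta\Psi+N_{22}\partial_y\Psi=0$. Thus $\Psi$ depends on $\bar q$ only through $w=\theta+by$, where $b=-N_{12}/N_{22}\ne0$.

The errors in $(w,\dot w,z)$ therefore form a linear system driven only by the error in $f$. Its characteristic polynomial is $D$. Let $-E/D$ be its transfer function from $f$ to $w$. Then $L=b/s^2+E/D$ and $Z(0)=bD(0)$. Hence $D(0)\neq0$. ∎

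The next lemma goes in the opposite direction and builds a design from a loop function.

**Lemma 2.** Let $D$ and $Z$ be real polynomials of degree $k+2\geq4$, with $D$ monic and $D(0)\ne0$. Let $\gamma$ be the leading coefficient of $Z$, let $b=Z(0)/D(0)$, and suppose that $0<b<\gamma$. Then some design with $k$ states satisfies (9). It robustly tracks every reference for which (8) is exponentially stable. It is conventional if $L=b/s^2+O(1)$ at $0$.

*Proof.* Write $D=s^2P+R_1$, where $P=s^k+d_{k+1}s^{k-1}$ and $\deg R_1\le k$. Set

$$
\varrho=Z'(0)-bD'(0),\qquad R_2=(Z-bR_1-\varrho s)/s^2 .
$$

Then $R_2$ is a polynomial of degree $k$ with leading coefficient $\gamma$. With $w=\theta+by$, realize $Pv=-R_1w-\varrho\dot y-R_2f$ in observer form:

$$
\dot\zeta=A_o\zeta+B_1w+B_2f+b\sigma\dot y,\qquad v=C_o\zeta-k_0w-\gamma f .
$$

Here $\det(sI-A_o)=P$ and $(C_o,A_o)$ is observable. This equation defines $\sigma$, and $\sigma=0$ when $\varrho=0$, that is, when $L=b/s^2+O(1)$. Together with (2), the controller gives $D\theta=-Zy$ and $\det(sI-A)=s^2D$, so (9) holds. The substitution $z=\zeta-b\sigma y$ removes $\dot y$.

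It remains to put this controller in the form (3). Let $\eta=(w,\zeta)$, and take

$$
V_d=-V(\theta)+\tfrac12(\eta-\eta_r(t))^\top Q(\eta-\eta_r(t)),\qquad N=\begin{bmatrix}\gamma&-1\\-1&1/b\end{bmatrix}\succ0,
$$

with $\sigma^\top$ as the second row of $\bar S$. If $(g_0,g_1)=Q(\eta-\eta_r)$, then

$$
\partial_\theta V_d=f+g_0,\qquad \partial_yV_d=b(g_0+\sigma^\top g_1),\qquad \nabla_zV_d=g_1 .
$$

Hence (5) holds. The first row of (4) equals $-\gamma f+\kappa^\top Q(\eta-\eta_r)$, where $\kappa=(b-\gamma,\kappa_1)$ and $\kappa_1\in\mathbb R^k$ is freely assigned through $\bar S$.

Let $l=(-k_0,C_o^\top)$. Since $C_o\ne0$, we can choose $\kappa_1$ with $\kappa^\top l>0$. Then

$$
Q=I-\frac{\kappa\kappa^\top}{\kappa^\top\kappa}+\frac{ll^\top}{\kappa^\top l}\succ0,\qquad Q\kappa=l .
$$

The pair $(f,\eta-\eta_r)$ is an invertible linear function of $\nabla V_d$. Therefore $S_2$ and $F_e$ can be chosen so that

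$$
\begin{bmatrix}v\\ \dot z\end{bmatrix}=\begin{bmatrix}-k_0&C_o\\B_1&A_o\end{bmatrix}(\eta-\eta_r)+\begin{bmatrix}-\gamma\\B_2\end{bmatrix}f .
$$

The square matrix has determinant $\pm D(0)\neq0$. Thus $\eta_r$ can be chosen to make any reference a solution for $d=0$, with $z^\star=0$. Finally, $P(0)=0$, so $A_o$ has a null vector $z_0$, and $C_oz_0\ne0$ by observability. Shifting $z^\star$ by a multiple of $z_0$ cancels any constant $\hat d$. ∎

## 3. Limits on the time spent outside the region of convexity

This section bounds the fraction of time for which convexity may be lost. We first compare the decay rate inside the region of convexity with the growth rate outside it. We then construct a reference that combines the two rates.

Fix $\alpha\in(0,\beta)$.

**Definition 3.** For $\tau\in(0,1)$ and $\nu>0$, the class $\mathcal R(\tau,\nu)$ consists of the references with $|\dot\theta^\star|\le\nu$ such that

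$$
\big|\{t\in[t_1,t_2]:c(\theta^\star(t))<\alpha\}\big|\le T_0+\tau(t_2-t_1)\qquad\text{for all }0\le t_1\le t_2, \tag{10}
$$

for some constant $T_0$ that may depend on the reference.

Define

$$
\chi=\frac{\beta(\alpha+\delta)}{\alpha(\beta+\delta)}>1,\qquad \bar h=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad h_a(x)=\Big(\frac{x-1}{x+1}\Big)^2\,\frac{x-a}{x+a}. \tag{11}
$$

For $a\in[0,1)$, the function $h_a$ increases from $0$ to $1$ on $[1,\infty)$. Let $\tau_{\rm g}$ and $\tau_{\rm c}$ be the solutions in $(0,1)$ of $h_a(1/\tau)=\bar h$ for $a=0$ and $a=\sqrt2-1$, respectively. Explicitly,

$$
\tau_{\rm g}=\sqrt\chi-\sqrt{\chi-1},\qquad
\Big(\frac{1-\tau_{\rm c}}{1+\tau_{\rm c}}\Big)^2\frac{1-(\sqrt2-1)\tau_{\rm c}}{1+(\sqrt2-1)\tau_{\rm c}}=\bar h , \tag{12}
$$

and $\tau_{\rm c}<\tau_{\rm g}$.

We use the Joukowski map

$$
\Lambda(h)=\Big(\frac1\alpha-\frac1\beta\Big)\frac{(1-h)^2}{4h}-\frac1\beta . \tag{13}
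$$

It sends the unit disc conformally onto the Riemann sphere minus $[-1/\alpha,-1/\beta]$. The preimage of that segment is the unit circle. Moreover, $\Lambda(0)=\infty$ and $\Lambda(\bar h)=1/\delta$.

**Lemma 3.** Let $L$ be real, rational and strictly proper, with a pole of order at least two at $0$. Let $r,s_0>0$. Suppose that $L(s_0)=1/\delta$, and that $1+cL$ has no zeros in $\operatorname{Re}s>-r$ for any $c\in[\alpha,\beta]$. Then $r/(r+s_0)<\tau_{\rm g}$. If also $L=b/s^2+O(1)$ at $0$, then $r/(r+s_0)<\tau_{\rm c}$.

*Proof.* The function $h(x)=\Lambda^{-1}\big(L(r(x-1))\big)$ maps $\operatorname{Re}x>0$ holomorphically into the unit disc. It is real for real $x$ and has a zero of order at least two at $1$. By the Schwarz lemma,

$$
h(x)=\Big(\frac{x-1}{x+1}\Big)^2g(x),\qquad |g|\le1 .
$$

As $x\to+\infty$, we have $g(x)\to\Lambda^{-1}(0)\in(0,1)$. Hence $g$ maps into the open disc and is not a conformal bijection onto it. At $x_0=1+s_0/r$ we obtain $\bar h=h(x_0)<h_0(x_0)$. Thus $1/x_0<\tau_{\rm g}$.

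If $L=b/s^2+O(1)$, then (13) gives $h(x)=K(x-1)^2\big(1+O((x-1)^2)\big)$ for a constant $K$. Hence $g'(1)=g(1)$. The Schwarz–Pick inequality $2|g'(1)|\le1-g(1)^2$ now implies $g(1)\le a\triangleq\sqrt2-1$. Put $\rho_0=(x_0-1)/(x_0+1)$. The two-point form of the same inequality gives

$$
g(x_0)<\frac{\rho_0+g(1)}{1+g(1)\rho_0}\le\frac{\rho_0+a}{1+a\rho_0}=\frac{x_0-a}{x_0+a},
$$

where the last step uses $(1-a)/(1+a)=a$. Thus $\bar h<h_a(x_0)$, and $1/x_0<\tau_{\rm c}$. ∎

**Theorem 1.** Let Assumption 1 hold, and let $\nu>0$.

1. If $\tau\ge\tau_{\rm g}$, no fixed-gain controller tracks every reference in $\mathcal R(\tau,\nu)$.
2. If $\tau\ge\tau_{\rm c}$, no conventional design tracks every reference in $\mathcal R(\tau,\nu)$.

Both statements hold for every controller order.

*Proof.* Suppose that such a controller exists. It tracks a reference with constant $\theta^\star$ and $c(\theta^\star)=\beta$. Hence $A_\beta$ is Hurwitz and Lemma 1 applies. Replace $(A,B,C)$ by a minimal realization of $L$.

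*Step 1: two modes.* Let $s_0>0$ be a zero of $1-\delta L$, so that it is an eigenvalue of $A_{-\delta}$. Let $-r$ be the largest real part of an eigenvalue of $A_c$ for $c\in[\alpha,\beta]$. It is attained by an eigenvalue $s_1$ of some $A_{c_1}$.

We have $\tau s_0-(1-\tau)r>0$. This is immediate if $r\le0$, and follows from Lemma 3 if $r>0$. Choose $\tau'\in(0,\tau)$ such that

$$
\tau's_0-(1-\tau')r>0. \tag{14}
$$

By excluding finitely many values of $\tau'$, we also ensure that the numbers $\tau'\lambda_0+(1-\tau')\lambda_1$ are distinct for distinct pairs of eigenvalues $\lambda_0$ of $A_{-\delta}$ and $\lambda_1$ of $A_{c_1}$.

*Step 2: the modes are coupled.* By controllability, each $s_i$ has a single Jordan block, say of size $n_i$. The coefficient of $t^{n_i-1}e^{s_it}$ in the corresponding matrix exponential is $u_i\psi_i^\top$, where $u_i$ and $\psi_i$ are right and left eigenvectors. By minimality and the Hautus test,

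$$
(s_1-s_0)\psi_1^\top u_0=\psi_1^\top(A_{c_1}-A_{-\delta})u_0=-(c_1+\delta)(\psi_1^\top B)(Cu_0)\neq0 .
$$

Hence $\psi_1^\top u_0\ne0$. In the same way, $\psi_0^\top u_1\neq0$.

*Step 3: slow transitions preserve the coupling.* Take $\theta_0,\theta_1\in\Theta$ with $c(\theta_0)=-\delta$ and $c(\theta_1)=c_1$. Fix smooth paths $[0,1]\to\Theta$ from $\theta_0$ to $\theta_1$ and from $\theta_1$ to $\theta_0$, both constant near their endpoints. Let $\Phi_1(\ell)$ and $\Phi_2(\ell)$ be the transition matrices of (8) when these paths are traversed in time $\ell$.

By the Peano–Baker series, both matrices are entire in $\ell$ and equal $I$ at $\ell=0$. Therefore

$$
\varphi(\ell)=\big(\psi_0^\top\Phi_2(\ell)u_1\big)\big(\psi_1^\top\Phi_1(\ell)u_0\big)
$$

is entire and not identically zero. Fix $\ell$ with $\varphi(\ell)\ne0$, large enough that the speed is at most $\nu$.

*Step 4: the reference.* Let $\theta^\star$ rest at $\theta_0$ for time $\tau'T$, move to $\theta_1$, rest there for time $(1-\tau')T$, return, and repeat. In each period, $c<\alpha$ for at most $\tau'T+2\ell$ units of time. Thus the reference belongs to $\mathcal R(\tau,\nu)$ for all large $T$. The monodromy matrix of (8) is

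$$
\mathcal M(T)=\Phi_2\,e^{(1-\tau')TA_{c_1}}\,\Phi_1\,e^{\tau'TA_{-\delta}} .
$$

Its trace is an exponential polynomial in $T$. By the choice of $\tau'$, the coefficient of

$$
T^{n_0+n_1-2}\,e^{(\tau's_0+(1-\tau')s_1)T}
$$

is a nonzero multiple of $\varphi(\ell)$. By (14), the Laplace transform of the trace has a pole in the open right half-plane, so the trace is unbounded on $[0,\infty)$. Consequently, $\mathcal M(T)$ has an eigenvalue outside the closed unit disc for arbitrarily large $T$. The corresponding references are not tracked, which is a contradiction. ∎

**Remark 1.** The obstruction does not rely on unbounded motion of $y^\star$. Suppose that $V$ is even, $\Theta=-\Theta$ and $c(0)=\beta$, as for the ball-on-wheel system. Let the return path end at $-\theta_0$, and continue $\theta^\star$ antiperiodically. The proof is unchanged. Now $f(\theta^\star)$ has zero mean, so $y^\star$ can be chosen periodic. Theorem 1 then holds even if only the equilibrium and the periodic references in $\mathcal R(\tau,\nu)$ must be tracked.

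## 4. Robust tracking method that reaches the limits

This section shows that both bounds are sharp. We start from the extremal functions of Lemma 3, make them strictly proper with a fast filter, and realize the result by Lemma 2.

The filter is

$$
W(s)=\frac{1-s}{W_d(s)},\qquad W_d(s)=s^3+\varpi s^2+\varpi s+1,\qquad \varpi=2+\delta/\beta . \tag{15}
$$

For $g\in[-\delta/\beta,1)$, the polynomial

$$
W_d(s)-g(1-s)=s^3+\varpi s^2+(\varpi+g)s+1-g \tag{16}
$$

is Hurwitz, because $\varpi(\varpi+g)\geq2\varpi>1-g>0$. The zero of $W$ at $s=1$ gives the loop function the high-frequency sign needed for $M_d\succ0$.

**Theorem 2.** Let Assumption 1 hold, and let $\nu>0$.

1. If $\tau<\tau_{\rm g}$, a design with three controller states robustly tracks every reference in $\mathcal R(\tau,\nu)$.
2. If $\tau<\tau_{\rm c}$, a conventional design with five controller states does so.

*Proof.* Take $(a,j)=(0,2)$ in the first case and $(a,j)=(\sqrt2-1,3)$ in the second. By continuity, we can choose $\tilde\beta>\beta$ such that the relevant threshold $\tilde\tau$, computed with $\tilde\beta$ in place of $\beta$, still exceeds $\tau$. Let $\tilde\Lambda$ and $\tilde h$ be the corresponding versions of $\Lambda$ and $\bar h$.

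*Step 1: the extremal loop.* Since $h_a$ has degree $j$ and $h_a(\infty)=1$, we can write

$$
\tilde\Lambda(h_a(s+1))=\frac{Z_0(s)}{D_0(s)}-\frac1{\tilde\beta},
$$

with $Z_0,D_0$ coprime and $\deg Z_0\le2j-2$. Here $D_0=s^2(s+2)^2$ for $j=2$, and $D_0=s^2(s+2)^2((s+1)^2-a^2)$ for $j=3$. We claim that the roots of $\pi_c^0\triangleq(1-c/\tilde\beta)D_0+cZ_0$ satisfy

$$
\operatorname{Re}s=-1\ \text{ for }c\in[\alpha,\beta],\qquad \operatorname{Re}s\le1/\tilde\tau-1\ \text{ for }c\in[-\delta,\beta]. \tag{17}
$$

This is clear for $c=0$. For $c\neq0$, a root $s=x-1$ satisfies $\tilde\Lambda(h_a(x))=-1/c$. If $c\in[\alpha,\beta]$, then $|h_a(x)|=1$, so $\operatorname{Re}x=0$.

For the remaining values of $c$, only roots with $\operatorname{Re}x>1$ need attention. For these, $|h_a(x)|<1$, and hence $h_a(x)\in(-1,\tilde h]$. Suppose that $\omega=\operatorname{Im}x>0$. Since $|x|^2-1>\omega^2$ and $|x|^2-a^2>2a$,

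$$
0<\arg h_a(x)=2\arctan\frac{2\omega}{|x|^2-1}+\arctan\frac{2a\omega}{|x|^2-a^2}<\pi-2\arctan\frac\omega2+\arctan\omega\le\pi .
$$

This is impossible because $h_a(x)$ is real. The case $\omega<0$ is symmetric. Thus $x$ is real, and $h_a(x)\le\tilde h$ gives $x\le1/\tilde\tau$. This proves (17).

*Step 2: the filter.* Set

$$
L(s)=\frac{Z_0(s)}{D_0(s)}-\frac{W(\epsilon s)}{\tilde\beta},\qquad s^2D(s)=\epsilon^{-3}D_0(s)W_d(\epsilon s).
$$

With $g=c/\tilde\beta$, we have

$$
\epsilon^3\pi_c(s)=W_d(\epsilon s)\big(D_0(s)+cZ_0(s)\big)-g(1-\epsilon s)D_0(s).
$$

As $\epsilon\to0$, this polynomial tends to $\pi^0_c(s)$, while $\epsilon^{2j+3}\pi_c(s/\epsilon)$ tends to $s^{2j}$ times (16). Both limits are uniform in $c\in[-\delta,\beta]$. Therefore $2j$ roots of $\pi_c$ approach those of $\pi^0_c$, and the real parts of the other three tend to $-\infty$.

Since $\tau<\tilde\tau$, there are $r\in(0,1)$ and $R>1/\tilde\tau-1$ with

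$$
\tau R-(1-\tau)r<0 .
$$

For small $\epsilon$, the roots of $\pi_c$ have real parts below $-r$ for $c\in[\alpha,\beta]$, and below $R$ for $c\in[-\delta,\beta]$.

The number $b=\lim_{s\to0}s^2L(s)$ is positive and independent of $\epsilon$. In contrast, $\gamma=\lim_{s\to\infty}s^2L(s)=1/(\tilde\beta\epsilon^2)+O(1)$. Fix $\epsilon$ small enough that also $\gamma>b$. Lemma 2 then applies with $k=2j-1$.

For $a=\sqrt2-1$, the factor $(x-a)/(x+a)$ and its derivative both equal $a$ at $x=1$. Thus $h_a(s+1)=\frac a4s^2(1+O(s^2))$ and $L=b/s^2+O(1)$, so the design is conventional.

*Step 3: time scaling.* By compactness, there is $K\geq1$ such that, for $t\ge0$,

$$
\|e^{A_ct}\|\le Ke^{-rt}\ \text{ for }c\in[\alpha,\beta],\qquad \|e^{A_ct}\|\le Ke^{Rt}\ \text{ for }c\in[-\delta,\beta].
$$

Fix $\ell$ with $\vartheta\triangleq2Ke^{(\tau R-(1-\tau)r)\ell}<1$. Apply Lemma 2 to $L(s/\Omega)$, for which $b$ and $\gamma$ are both multiplied by $\Omega^2$. Stability can be tested on the realization $(\Omega A,\Omega B,C)$. In the time variable $\Omega t$, this is (8) with a coefficient $c$ whose Lipschitz constant is at most $\nu\sup|V'''|/\Omega$.

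Take $\Omega$ large. By Gronwall's inequality, the transition matrix over any interval of length $\ell$ is then within $Ke^{-r\ell}$ of $e^{A_c\ell}$, for each value $c$ taken on that interval. Its norm is therefore at most $2Ke^{-r\ell}$ if $c\ge\alpha$ somewhere on the interval, and at most $2Ke^{R\ell}$ otherwise.

By (10), at most $\tau n+\Omega T_0/\ell$ of any $n$ consecutive intervals are of the second kind. The transition matrix over these $n$ intervals has norm at most $e^{(R+r)\Omega T_0}\vartheta^n$. Hence (8) is exponentially stable. None of the gains depends on the reference or on $T_0$. ∎

**Remark 2.** The extremal loop in the first case has the simple form

$$
\Lambda(h_0(s+1))=\Big(\frac1\alpha-\frac1\beta\Big)\Big(\frac1s+\frac1{s+2}\Big)^2-\frac1\beta .
$$

Its residue at $0$ is nonzero. By Lemma 1, the choice $G^\perp S_1=0$ forces this residue to vanish. This single constraint accounts for the gap between $\tau_{\rm c}$ and $\tau_{\rm g}$.

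## 5. Robust tracking method for references with a known return time

The references of Theorem 1 make excursions whose length is not known when the gains are chosen. This section shows that a known return time can remove the limit, with the controller of Javanmardi et al. (2023, Sections 5.2 and 6).

That controller is the conventional design with $F_e=\operatorname{diag}(-\Gamma_{33},0)$ and

$$
V_d=\lambda V(\theta)+\tfrac{k_1}2(w-\ell_3(t))^2+\tfrac{k_2}2(w-z_1)^2+\tfrac{K_z}2(z_2-\gamma_2(t))^2, \tag{18}
$$

where $w=\theta+by$ and $k_1,k_2,K_z,\Gamma_{33}>0$. Their variable $\phi_2$ is $w/(bm_2)$, and this factor is absorbed by rescaling. We call it the *two-state design*.

**Lemma 4.** Let $b>0$, let $D$ be monic and Hurwitz of degree four, and let $E$ be quadratic with leading coefficient $\gamma_0>0$. Then some two-state design has $L=b/s^2+E/D$ and $\det(sI-A)=s^2D$. It robustly tracks every reference for which (8) is exponentially stable.

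*Proof.* Take $\lambda=-1$, $K_z=1$, and $N$ as in Lemma 2 with $\gamma=b+\gamma_0$. Put $\zeta=w-z_1$ and $\rho=k_2/k_1$. With zero feedforward, the remaining gains can be chosen to give

$$
\begin{aligned}
\ddot w&=-\gamma_0f-\gamma_0k_1w+\kappa\zeta+z_2,\\
\dot z_1&=b_1f+a_1w+a_3\zeta,\\
\dot z_2&=b_2f-a_2(w+\rho\zeta).
\end{aligned}
$$

The real numbers $\kappa,a_i,b_i$ are arbitrary, subject to $\Gamma_{33}k_2=a_3-\rho a_1>0$. This system has characteristic polynomial $s^4+d_3s^3+d_2s^2+d_1s+d_0$, where

$$
d_3=a_3,\quad d_2=\gamma_0k_1-\kappa,\quad d_1=\gamma_0k_1a_3+\kappa a_1+(1+\rho)a_2,\quad d_0=a_2(a_3-\rho a_1).
$$

The numerator of its transfer function from $f$ to $-w$ is

$$
\gamma_0s(s+a_3)+b_1(\kappa s-\rho a_2)-b_2(s+a_3).
$$

Let the $d_i>0$ be the coefficients of $D$. Set $a_3=d_3$, and choose $k_1$ such that $\kappa=\gamma_0k_1-d_2>0$. At $\rho=0$, the last two coefficient equations form a nonsingular linear system in $(a_1,a_2)$. By the implicit function theorem, they have a solution for small $\rho>0$, with $a_2>0$ and $a_3>\rho a_1$. The polynomials $\kappa s-\rho a_2$ and $s+a_3$ are linearly independent, so $b_1$ and $b_2$ can be chosen to produce $E$.

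Given a reference, choose the value of $\partial_w\Psi$ along it so that $\dot z_2=0$. This is possible because $a_2\ne0$. Then $z_1^\star$ solves a stable linear equation, $\ell_3$ is determined by the chosen value of $\partial_w\Psi$, and $\gamma_2$ is determined by the equation for $\ddot w$ with $z_2^\star=0$. A constant shift of $z_2^\star$ cancels $\hat d$. ∎

**Theorem 3.** Let Assumption 1 hold, and let $\nu,T>0$.

1. Given $\tilde\beta>\beta$ and $\underline c>0$, one two-state design robustly tracks every reference with $|\dot\theta^\star|\le\nu$ and

$$
\frac1T\int_t^{t+T}\hat c(t')\,dt'\ge\underline c\quad\text{for all }t\ge0,\qquad \hat c\triangleq\frac{c(\theta^\star)}{1-c(\theta^\star)/\tilde\beta}. \tag{19}
$$

2. One two-state design robustly tracks every reference with $|\dot\theta^\star|\le\nu$ for which $c(\theta^\star)=\beta$ at least once in every closed time interval of length $T$.

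*Proof.* All constants below are independent of the reference.

*Step 1: a slow loop.* The function

$$
\kappa_0\Big(\frac1{s^2}+\frac1{s+1}\Big)=\kappa_0\frac{s^2+s+1}{s^2(s+1)}
$$

has relative degree one and stable zeros. It therefore has a minimal realization $(A_s,B_s,C_s)$ with $B_s=\kappa_0[0,0,1]^\top$ and $C_s=[0,0,1]$. We can take $A_s$ independent of $\kappa_0$, with a leading $2\times2$ block whose symmetric part is negative definite. For large $\kappa_0$, the symmetric part of $A_s-\bar cB_sC_s$ is then uniformly negative definite for all $\bar c\ge\underline c$. Consider

$$
\dot x_s=\mu\big(A_s-\hat c(t)B_sC_s\big)x_s. \tag{20}
$$

Its transition matrix over a window of length $T$ is $I+\mu T(A_s-\bar cB_sC_s)+O(\mu^2)$, where $\bar c$ is the mean in (19). Since $\hat c$ is bounded, the norm of this matrix is uniformly less than one for small $\mu>0$. Fix such a $\mu$. Then (20) is exponentially stable.

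*Step 2: the controller.* Take

$$
L(s)=\frac{\kappa_0\mu^2}{s^2}+\Big(\frac{\kappa_0\mu}{s+\mu}-\frac1{\tilde\beta}\Big)W(\epsilon s). \tag{21}
$$

Lemma 4 applies with $\gamma_0=1/(\tilde\beta\epsilon^2)$. Any common root of $s^2D$ and $Z$ is a root of $D$, and so is stable. We may thus test stability on any realization of (21) with characteristic polynomial $s^2D$.

Split $C_s=C_1+C_2$ so that $C_1$ produces the term $\kappa_0/s^2$ and $C_2$ the term $\kappa_0/(s+1)$. Let $(A_W,B_W,C_W)$ be a minimal realization of $W$. In error variables, we use

$$
\begin{aligned}
\dot x_s&=\mu(A_sx_s+B_sf),\qquad f=-c(\theta^\star)(C_1x_s+C_Wx_f),\\
\epsilon\dot x_f&=A_Wx_f+B_W(C_2x_s-f/\tilde\beta).
\end{aligned}
$$

The fast matrix $A_f(c)=A_W+(c/\tilde\beta)B_WC_W$ has characteristic polynomial (16), so it is Hurwitz on $[-\delta,\beta]$. Since $W(0)=1$, the equilibrium $x_f=\Pi(c)x_s$ of the fast equation gives $f=-\hat cC_sx_s$. With $\tilde x=x_f-\Pi(c)x_s$, and because $\dot c$ is bounded,

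$$
\dot x_s=\mu(A_s-\hat cB_sC_s)x_s+O(|\tilde x|),\qquad \dot{\tilde x}=\epsilon^{-1}A_f(c)\tilde x+O(|x_s|+|\tilde x|),
$$

with constants independent of $\epsilon$.

System (20) has a Lyapunov function $x_s^\top P_s(t)x_s$ with derivative $-|x_s|^2$, where $P_s$ is bounded and uniformly positive definite (Khalil, 2002, Theorem 4.12). Let $P_f(c)$ solve $A_f^\top P_f+P_fA_f=-I$. The derivative of $x_s^\top P_sx_s+\tilde x^\top P_f\tilde x$ is at most

$$
-|x_s|^2-\epsilon^{-1}|\tilde x|^2+K|\tilde x|(|x_s|+|\tilde x|)
$$

for a constant $K$. This is negative definite for small $\epsilon$, which proves the first statement.

*Step 3: returns to the maximum.* Let $K_1=\nu\sup|V'''|$. Each window of length $T$ contains a time $t_0$ with $c=\beta$, and $\beta-c\le K_1|t-t_0|$. Therefore

$$
\int_t^{t+T}\frac{dt'}{\tilde\beta-c}\ge\frac1{K_1}\ln\Big(1+\frac{K_1T}{2(\tilde\beta-\beta)}\Big),
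$$

which tends to infinity as $\tilde\beta\downarrow\beta$. Since $\hat c=\tilde\beta^2/(\tilde\beta-c)-\tilde\beta$, condition (19) holds with $\underline c=1$ when $\tilde\beta$ is close to $\beta$. ∎

**Remark 3.** For large $\nu T$, the second statement includes references along which $H_d$ is nonconvex for a fraction of the time arbitrarily close to one. This is consistent with Theorem 1, because the gains now depend on $T$.

## 6. The ball-on-wheel system

Here $V=m_4\cos\theta$ with $m_4>0$, so $c=m_4\cos\theta$. Take $\Theta=\mathbb R$, which gives $\beta=\delta=m_4$. Let $\alpha=m_4\cos\theta_\alpha$, so that the prescribed region of convexity is the arc within $\theta_\alpha$ of the top. Then $\chi=(1+\cos\theta_\alpha)/(2\cos\theta_\alpha)$, and the thresholds do not depend on the physical parameters.

**Table 1.** Thresholds (12), rounded to three decimals.

| $\theta_\alpha$ | All fixed-gain controllers, $\tau_{\rm g}$ | Conventional designs, $\tau_{\rm c}$ |
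|---|---|---|
| $30^\circ$ | 0.760 | 0.690 |
| $60^\circ$ | 0.518 | 0.446 |
| $80^\circ$ | 0.296 | 0.248 |

Now consider the references $\theta^\star=\mathcal A\sin\omega t$. Let $j_{0,1}\approx2.405$ be the first positive zero of $J_0$.

**Proposition 1.** Let $\bar{\mathcal A}>0$ and $0<\omega_0\le\omega_1<\infty$.

1. One two-state design robustly tracks all these references with $0\le\mathcal A\le\bar{\mathcal A}$ and $\omega\in[\omega_0,\omega_1]$.
2. If $\bar{\mathcal A}<j_{0,1}$, one two-state design does so for $0\le\mathcal A\le\bar{\mathcal A}$ and all $\omega\ge\omega_0$.
3. If $J_0(\mathcal A)<0$, every fixed-gain controller that exponentially stabilizes the upright equilibrium fails to track $\mathcal A\sin\omega t$ for all sufficiently large $\omega$. Hence no fixed-gain controller tracks the family in statement 2 when $\bar{\mathcal A}>j_{0,1}$.

*Proof.* The first statement is Theorem 3(2) with $\nu=\bar{\mathcal A}\omega_1$ and $T=\pi/\omega_0$.

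The other two follow by classical averaging. The mean of $c(\theta^\star)$ over a period is $\bar c=m_4J_0(\mathcal A)$. For the realization $(\Omega A,\Omega B,C)$ of $L(s/\Omega)$, the monodromy matrix of (8) is

$$
I+\iota A_{\bar c}+O(\iota^2),\qquad \iota=2\pi\Omega/\omega, \tag{22}
$$

uniformly in $\mathcal A$.

If $\bar{\mathcal A}<j_{0,1}$, then $\bar c$ lies in the positive interval $[m_4J_0(\bar{\mathcal A}),m_4]$. Apply Theorem 3(1) to references with constant $\theta^\star$. This gives a loop function (21) for which $A_c$ is Hurwitz on that interval. Lemma 4 also realizes $L(s/\Omega)$. For small $\Omega$, the matrix (22) is a strict contraction in the Lyapunov norm of $A_{\bar c}$. By compactness, one $\Omega$ works for all these $\bar c$ and all $\omega\ge\omega_0$.

If $J_0(\mathcal A)<0$, then $A_{\bar c}$ has a positive eigenvalue by Lemma 1. With $\Omega=1$ and $\omega$ large, (22) has an eigenvalue with real part greater than one. Finally, $J_0$ is negative immediately to the right of $j_{0,1}$. ∎

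**Remark 4.** Statement 1 shows that the controller of Javanmardi et al. (2023) can be tuned to track their reference $2.5\sin4t$. We make no claim about the particular gains in their table. Since $J_0(2.5)\approx-0.048$, statement 3 shows that no tuning that exponentially stabilizes the upright equilibrium tracks this amplitude at all high frequencies. The borderline case $\bar{\mathcal A}=j_{0,1}$ is not decided here.

## 7. Conclusion

For a class of underactuated systems with two degrees of freedom, we have determined the exact fraction of time for which a fixed-gain tracking controller can tolerate references outside a prescribed region of convexity. Velocity-free timed IDA-PBC with disturbance rejection reaches this limit when the general matching equation is used. With the conventional matching equation, it reaches a strictly smaller limit. A known return time to the most concave point of the potential removes the limit.

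The tracking results are local, and the gains come from limiting arguments without any optimization of their size. The impossibility results do not apply to controllers whose gains are scheduled on time or on the state.
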